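# Consistency of kernel estimators of functional derivatives: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Müller and Yao (2009) estimate the derivative of a regression functional from pairs of predictor curves whose difference is nearly parallel to a principal component. Their main theorem asserts that this estimator is consistent. We show that the theorem is false as stated: its assumptions need not identify the derivative, and they admit bandwidths that are too small to average out the errors. We add two conditions on moments of the kernel weights and give a short, self-contained proof of consistency for the same estimator and the same functionals. For finite-dimensional predictors whose density is locally bounded above and below, with nondegenerate errors, the added conditions are also necessary. For Gaussian predictors, they hold at the mean function when the bandwidths decrease slowly enough.

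*Key words and phrases.* Consistency, functional data analysis, functional derivative, principal component, small ball probability, U-statistic.

## 1. Introduction

When a scalar response depends on a random curve, the derivative of the regression functional describes how the response reacts to small changes in the shape of the curve. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where
$$Y=g(X)+\varepsilon. \tag{1}$$
The predictor $X$ takes values in $L_2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The error $\varepsilon$ is independent of $X$ and has mean zero and variance $\sigma^2<\infty$.

Linear versions of (1) are treated by Ramsay and Silverman (2005), and kernel estimation of $g$ by Ferraty and Vieu (2006). Hall, Müller and Yao (2009), henceforth HMY, introduced a nonparametric estimator of the derivative of $g$. Their main result, Theorem 3, states that it is consistent. Müller and Yao (2010) later studied additive models, and Ferraty and Nagy (2019) proved consistency of a local linear estimator for twice differentiable $g$. Those results concern other estimators. We know of no later proof or correction of the theorem of HMY.

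That theorem cannot be proved at its stated strength, because it has counterexamples. We therefore prove a corrected version, keeping the estimator, the moment assumptions and differentiability of $g$ at a single point. The results of HMY on estimating $g$ itself and on small ball probabilities are not at issue here.

We take from HMY the division of the error into misalignment, Taylor remainder and noise. Their argument, in displays (24)–(37), expands the derivative in the eigenbasis and passes between true and estimated scores in both numerator and denominator. Neither operation is needed. We bound the misalignment one pair at a time, and control both the denominator and the noise with a single second moment. Studying consistency through the coefficients of the responses goes back to Stone (1977), and the variance bound is the usual one for U-statistics [Hoeffding (1948)].

Let $V$ be the covariance operator of $X$, with eigenvalues $\theta_1\ge\theta_2\ge\cdots$, orthonormal eigenfunctions $\psi_j$ and scores $\xi_{ij}=\langle X_i,\psi_j\rangle$. Let $\hat V$ be the sample covariance operator, with corresponding quantities $\hat\theta_j$ and $\hat\psi_j$. As usual, signs are chosen so that $\langle\hat\psi_j,\psi_j\rangle\ge0$.

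Section 2 defines the estimator, and Section 3 states the counterexamples and the consistency results. Section 4 checks the added conditions for two classes of predictors. All proofs are in Section 5. The proof of the corrected theorem is Section 5.2, which depends on none of the others.

## 2. Estimation procedure

Fix a function $x$ and an index $j$, and write $\psi=\psi_j$ and $\hat\psi=\hat\psi_j$. The target is $\gamma=g_x\psi$, where the bounded linear functional $g_x$ is the derivative of $g$ at $x$. Put
$$X_{il}=X_i-X_l,\qquad \hat\xi_{il}=\langle X_{il},\hat\psi\rangle,\qquad Q_{il}=1-\frac{\hat\xi_{il}^2}{\|X_{il}\|^2},\qquad q_{il}=1-\frac{\langle X_{il},\psi\rangle^2}{\|X_{il}\|^2}.$$
For a kernel $K$ and bandwidths $h_1,h_2$, define
$$K_i=K(\|X_i-x\|/h_1),\qquad w_{il}=K_iK_lK(Q_{il}/h_2),\qquad k_{il}=K_iK_lK(q_{il}/h_2).$$
Here and below, a pair with $X_i=X_l$ has weight zero. With $\sum^+$ denoting summation over the pairs $(i,l)$ for which $\hat\xi_{il}>0$, the estimator of HMY is
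$$\hat\gamma=\frac1D\sum\nolimits^+w_{il}(Y_i-Y_l),\qquad D=\sum\nolimits^+w_{il}\hat\xi_{il}=\sum_{i<l}w_{il}|\hat\xi_{il}|. \tag{2}$$
Since $w_{il}=w_{li}$, for any numbers $z_1,\dots,z_n$ we have
$$\frac1D\sum\nolimits^+w_{il}(z_i-z_l)=\sum_ia_iz_i,\qquad\text{where}\quad a_i=\frac1D\sum_lw_{il}\operatorname{sgn}\hat\xi_{il}. \tag{3}$$
Thus $\hat\gamma=\sum_ia_iY_i$. The coefficient $a_i$ depends only on $\mathcal X=(X_1,\dots,X_n)$, and it vanishes unless $\|X_i-x\|\le h_1$. Any assertion of convergence for $\hat\gamma$ or the $a_i$ includes the assertion that $P(D>0)\to1$.

## 3. Theoretical properties

### 3.1. *The original conditions*

Theorem 3 of HMY asserts that $\hat\gamma\to\gamma$ in probability under the following conditions, which form their Assumption 3.

**Assumption 1.**

(a) $\sup_tE\{X(t)^4\}<\infty$;

(b) $\theta_1>\cdots>\theta_{j+1}$;

(c) $g(x+y)-g(x)-g_xy=o(\|y\|)$ as $\|y\|\to0$;

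(d) $\xi_{1j}-\xi_{2j}$ has a density near zero, which is positive at zero;

(e) on $[0,\infty)$, the kernel $K$ is nonincreasing, has a bounded derivative and vanishes beyond $1$, and $0<K(0)<\infty$;

(f) $h_1,h_2\to0$, $n^{1/2}\min(h_1,h_2)\to\infty$ and $(nh_1)^2E(k_{12})\to\infty$.

HMY print "nondecreasing" in (e). This is a misprint, since no kernel would then qualify. Rescaling $K$ changes nothing, so we take $K(0)=1$. All weights then lie in $[0,1]$.

**Theorem 1.** (i) *There are a distribution of $X$ with positive, distinct eigenvalues, bandwidths, and two functionals $g$, each satisfying Assumption 1 with $x=0$ and $j=2$, which give the same distribution of $(X,Y)$ but have $\gamma=1$ and $\gamma=0$, respectively. No estimator is consistent for both.*

(ii) *If Assumption 1(e) holds, $\sigma>0$ and $\hat\gamma\to\gamma$ in probability, then $\sum_ia_i^2\to0$ in probability and*
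$$nh_1^2P(\|X-x\|\le h_1)\to\infty. \tag{4}$$
*Assumption 1 does not imply (4), even when $X$ is Gaussian and $g\equiv0$.*

The two parts locate two gaps in the published proof. Display (34) of HMY asserts that the weighted mean of the score differences is of order at least $h_1$. But 1(d) does not describe the distribution of $X$ near $x$, and in our first example every contributing score difference is at most $2h_1^2$. Also, the variance bound after their display (37) omits the covariances between differences $\varepsilon_i-\varepsilon_l$ that share an index.

### 3.2. *Consistency of the derivative estimator*

We add one condition for each gap. To allow for the estimation of $\psi$, take a margin $\delta>0$ and define
$$k^-_{il}=K_iK_lK\{(q_{il}+\delta)/h_2\},\qquad k^+_{il}=K_iK_lK\{\max(q_{il}-\delta,0)/h_2\},$$
$$\kappa=E(k^+_{12}),\qquad\tau=E(k^+_{12}k^+_{13}),\qquad\mu=E(\|X_{12}\|k^-_{12}). \tag{5}$$

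**Assumption 2.** For some $\delta=\delta(n)$ with $n^{1/2}\delta\to\infty$, and some $c>0$:

(a) $\mu\ge ch_1\kappa$ for all large $n$;

(b) $\tau=o(nh_1^2\kappa^2)$.

Part (a) is a local replacement for 1(d), and is a population counterpart of display (34) of HMY. It says that contributing pairs are, on average, a distance of order $h_1$ apart, and that the margin changes their expected weight by at most a constant factor. Part (b) controls the omitted covariances. Neither part involves $g$, $\varepsilon$ or $\hat\psi$.

**Theorem 2.** *Under Assumptions 1 and 2, $\hat\gamma\to\gamma$ in probability. Condition 1(d) may be omitted.*

For smoother functionals, the same proof needs neither 1(d) nor 2(a), and it gives an exact criterion.

**Theorem 3.** *Suppose that Assumption 1(a), (b) and (e) hold, that $h_1,h_2\to0$, and that $g$ is continuously Fréchet differentiable near $x$. If $\sum_ia_i^2\to0$ in probability, then $\hat\gamma\to\gamma$ in probability. When $\sigma>0$, the converse holds. Both convergences hold if*
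$$n^{1/2}h_2E(\|X_{12}\|k_{12})\to\infty. \tag{6}$$

To interpret (6), note that for any positive function $f(h_1,h_2)$, nondecreasing in each argument, there is a sequence $\ell_n\to0$ such that $n^{1/2}f(h_1,h_2)\to\infty$ whenever $\min(h_1,h_2)\ge\ell_n$. We then say that the divergence holds for *sufficiently slowly decreasing* bandwidths.

The weight $k_{12}$ is nondecreasing in each bandwidth. So if 1(f) can be met at all, the expectation in (6) is positive for all $h_1,h_2>0$, and (6) holds for sufficiently slowly decreasing bandwidths. For continuously differentiable $g$, the conclusion of HMY therefore holds for every predictor distribution they allow, although the bandwidths may need to be larger than 1(f) requires.

## 4. Application to finite-dimensional and Gaussian predictors

We do not claim that Assumption 2 is necessary for every predictor distribution. In the regular finite-dimensional case, however, it excludes exactly those instances in which the original theorem fails.

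**Proposition 1.** *Suppose that Assumption 1 holds and $\sigma>0$. Suppose also that $X-x$ takes values in the span of $\psi_1,\dots,\psi_d$, where $d\ge j$, and has there a density that is bounded away from zero and infinity near the origin. Then the following are equivalent: Assumption 2; convergence of $\hat\gamma$ to $\gamma$ in probability; and $nh_1^{d+2}\to\infty$.*

The added conditions can also be verified in infinite dimensions, with no assumption on the rate of decay of the eigenvalues.

**Proposition 2.** *Let $X$ be Gaussian and $x=E(X)$, and suppose that Assumption 1(b) and (e) hold. If $h_1,h_2\to0$ and*
$$n^{1/2}\min(h_1,h_2)E(k_{12})\to\infty, \tag{7}$$
*then Assumptions 1(f) and 2 hold. Condition (7) holds for sufficiently slowly decreasing bandwidths.*

## 5. Proofs

### 5.1. *Proof of Theorem 1*

(i) Let $\psi_1,\psi_2,\dots$ be the trigonometric basis, and put
$$X=\xi_1\psi_1+\xi_2\psi_2+\sum_{l\ge3}2^{-l}\eta_l\psi_l .$$
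Here $(\xi_1,\xi_2)$ is uniform on the cusp $\{(u,v):|u|\le1,\ |v|\le u^2\}$. The $\eta_l$ are uniform on $[-1,1]$, independent of each other and of $(\xi_1,\xi_2)$.

The process is bounded. Its scores are centered and uncorrelated by symmetry, with variances $3/5$, $1/7$ and $4^{-l}/3$ for $l\ge3$. This gives 1(a) and (b). The density $p$ of $\xi_2$ is bounded, so the difference of two independent copies has a continuous density, equal to $\int p^2>0$ at zero. This gives 1(d).

Take any kernel satisfying 1(e), and fix $h_1,h_2>0$. Off the diagonal, $k_{12}$ is a continuous function of $(X_1,X_2)$. For small $u>0$ it is positive at $(u\psi_1,\ u\psi_1+u^2\psi_2)$, which lies in the support of $(X_1,X_2)$. Hence $E(k_{12})>0$. Sufficiently slowly decreasing bandwidths therefore satisfy (7), and so also 1(f).

Writing $y_l=\langle y,\psi_l\rangle$, let
$$g^{(1)}(y)=y_2,\qquad g^{(2)}(y)=\max\{-y_1^2,\min(y_2,y_1^2)\}.$$
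The first functional is linear, with $\gamma=1$. The second has $|g^{(2)}(y)|\le\|y\|^2$, so it satisfies 1(c) with zero derivative. Since $|\xi_2|\le\xi_1^2$, we have $g^{(1)}(X)=g^{(2)}(X)$.

(ii) For some $u_0>0$, the characteristic function of $\varepsilon$ satisfies $|\varphi(u)|\le\exp(-\sigma^2u^2/4)$ for $|u|\le u_0$. Put $s=(\sum_ia_i^2)^{1/2}$ and fix $\eta>0$. On the event $A=\{D>0,\ s>\eta\}$,
$$E[\cos\{u_0(\hat\gamma-\gamma)/s\}\mid\mathcal X]\le\prod_i|\varphi(u_0a_i/s)|\le e^{-\sigma^2u_0^2/4}.$$
By consistency and bounded convergence,
$$(1-e^{-\sigma^2u_0^2/4})P(A)\le E\big([1-\cos\{u_0(\hat\gamma-\gamma)/s\}]\,I_A\big)\to0 .$$
Thus $s\to0$ in probability.

Let $N$ be the number of $i$ with $\|X_i-x\|\le h_1$. By (3) and the Cauchy–Schwarz inequality,
$$1=\sum_ia_i\langle X_i-x,\hat\psi\rangle\le sh_1N^{1/2}.$$
So $h_1^2N\to\infty$ in probability. Its expectation therefore diverges, which is (4).

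Finally, take $X=\xi\psi_1$ with $\xi$ standard normal and $\psi_1\equiv1$. Let $g\equiv0$, $x=0$, $j=1$ and $h_1=h_2=n^{-1/3}$. Then $\theta_1=1>\theta_2=0$, $q_{12}=0$ and $E(k_{12})\asymp h_1^2$. Hence $(nh_1)^2E(k_{12})\asymp n^{2/3}$, and Assumption 1 holds. But the left-hand side of (4) is of order $nh_1^3=1$. ∎

### 5.2. *Proof of Theorem 2*

We use the standard bound [see Bosq (2000), Chapter 4]
$$\|\hat\psi-\psi\|=O_p(n^{-1/2}), \tag{8}$$
whose proof we recall. By 1(a), $E\|X\|^4<\infty$, so Chebyshev's inequality in Hilbert–Schmidt norm gives $\Delta=\|\hat V-V\|=O_p(n^{-1/2})$. The min–max principle gives $|\hat\theta_j-\theta_j|\le\Delta$, whence $\|(V-\theta_j)\hat\psi\|\le2\Delta$. By 1(b), $\theta_j$ is a simple, isolated eigenvalue. So the component of $\hat\psi$ orthogonal to $\psi$ has norm $O(\Delta)$, and the sign convention yields (8).

*Misalignment.* Take $n$ so large that $h_2\le1/2$. A pair with $w_{il}>0$ has $Q_{il}\le h_2$, and therefore
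$$\|X_{il}\|\le2|\hat\xi_{il}|,\qquad\|X_{il}-\hat\xi_{il}\hat\psi\|=Q_{il}^{1/2}\|X_{il}\|\le2h_2^{1/2}|\hat\xi_{il}|. \tag{9}$$
With $r(y)=g(y)-g(x)-g_x(y-x)$, we have
$$Y_i-Y_l-\gamma\hat\xi_{il}=g_x(X_{il}-\hat\xi_{il}\psi)+\{r(X_i)-r(X_l)\}+(\varepsilon_i-\varepsilon_l).$$
Multiply by $w_{il}/D$ and apply $\sum^+$. By (3) and (9), whenever $D>0$,
$$|\hat\gamma-\gamma|\le\|g_x\|\big(2h_2^{1/2}+\|\hat\psi-\psi\|\big)+\Big|\sum_ia_ir(X_i)\Big|+\Big|\sum_ia_i\varepsilon_i\Big|. \tag{10}$$
The first term tends to zero in probability, by (8).

*The coefficients.* Put
$$W_i=\sum_lk^+_{il},\qquad T=\sum_{i<l}\|X_{il}\|k^-_{il},\qquad S=E\sum_iW_i^2 .$$
Expanding the square gives $S\le n^2\kappa+n^3\tau$. Since $\kappa\ge E(k_{12})$, Assumptions 1(f) and 2 give
$$\frac{S}{(n^2\mu)^2}\le\frac1{c^2}\Big\{\frac1{(nh_1)^2\kappa}+\frac{\tau}{nh_1^2\kappa^2}\Big\}\to0. \tag{11}$$
The terms of $T$ are nonnegative, and two of them are independent unless they share an index. Hence
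$$\operatorname{var}(T)\le E\sum_i\Big(\sum_l\|X_{il}\|k^-_{il}\Big)^2\le4h_1^2S.$$
As $E(T)=\binom n2\mu\ge n^2\mu/4$, Chebyshev's inequality and (11) show that $P(T\ge n^2\mu/8)\to1$.

Next, $|Q_{il}-q_{il}|\le2\|\hat\psi-\psi\|$ for all pairs, and by (8) this bound is at most $\delta$ with probability tending to one. On that event $k^-_{il}\le w_{il}\le k^+_{il}$, because $K$ is monotone, and then $D\ge T/2$ by (9). So, with probability tending to one, $D>0$ and
$$|a_i|\le16W_i/(n^2\mu)\quad\text{for all }i. \tag{12}$$

*Noise and remainder.* By (11), (12) and Markov's inequality, $\sum_ia_i^2\to0$ in probability. Given $\mathcal X$, the last term in (10) has mean square $\sigma^2\sum_ia_i^2$, so it too tends to zero in probability.

Since $E\sum_iW_i\le n^2\kappa$, (12) and 2(a) give $\sum_i|a_i|=O_p(\kappa/\mu)=O_p(1/h_1)$. By 1(c), $r(X_i)=o(h_1)$ uniformly over those $i$ with $a_i\ne0$. The middle term in (10) is therefore $o_p(1)$. ∎

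### 5.3. *Proof of Theorem 3*

Relations (8)–(10) remain valid. Put $\omega=\sup_{\|y-x\|\le h_1}\|g_y-g_x\|$, which tends to zero. For a pair with $w_{il}>0$, the mean value inequality and (9) give
$$|r(X_i)-r(X_l)|\le\omega\|X_{il}\|\le2\omega|\hat\xi_{il}|.$$
By (3), the middle term in (10) is at most $2\omega$. Hence $\sum_ia_i^2\to0$ in probability implies consistency. The converse is Theorem 1(ii).

Now assume (6). Put $m=E(\|X_{12}\|k_{12})$ and $\delta=(n^{-1/2}h_2m)^{1/2}$, so that $n^{1/2}\delta\to\infty$ and $\delta/h_2=o(m)$. By 1(e),
$$|k^\pm_{12}-k_{12}|\le\sup|K'|\,K_1K_2\,\delta/h_2. \tag{13}$$
Thus $\mu/m\to1$, and so $n\mu^2\to\infty$. Since $S\le n^3$, the left-hand side of (11) tends to zero. The argument following (11) then gives $\sum_ia_i^2\to0$ in probability. ∎

### 5.4. *Proof of Proposition 1*

Assumption 2 implies consistency by Theorem 2, and consistency implies $nh_1^{d+2}\to\infty$ by (4).

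Suppose, then, that $nh_1^{d+2}\to\infty$. Fix $b\in(0,1)$ with $K(b)>0$, and take $\delta=bh_2/2$, for which $n^{1/2}\delta\to\infty$ by 1(f). For $0<t\le1$, the unit vectors $u$ in the span with $1-\langle u,\psi\rangle^2\le t$ form a fraction of order $t^{(d-1)/2}$ of its unit sphere. Put $v=h_1^dh_2^{(d-1)/2}$.

If $k^+_{12}>0$, then $X_1$ and $X_2$ are within $h_1$ of $x$, and $q_{12}\le2h_2$. So, for some constant $C$ and all large $n$, we have $E(k^+_{12}\mid X_1)\le Cv\,I(\|X_1-x\|\le h_1)$. This gives
$$\kappa=O(h_1^dv),\qquad\tau=O(h_1^dv^2).$$
In the other direction, $k^-_{12}\ge K(b)^3$ on the event
$$\|X_1-x\|\le bh_1/2,\qquad bh_1/4\le\|X_{12}\|\le bh_1/2,\qquad q_{12}\le bh_2/2,$$
whose probability is of order $h_1^dv$. Together with $\mu\le2h_1\kappa$, this gives $\mu\asymp h_1^{d+1}v$ and $\kappa\asymp h_1^dv$. Hence 2(a) holds, and $\tau/(nh_1^2\kappa^2)=O\{(nh_1^{d+2})^{-1}\}\to0$, which is 2(b). ∎

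### 5.5. *Proof of Proposition 2*

Write
$$\tfrac12(X_1+X_2)-x=\alpha\psi+M,\qquad\tfrac12X_{12}=\zeta\psi+U,$$
with $M$ and $U$ orthogonal to $\psi$. Then $\alpha,\zeta,M,U$ are independent and centered Gaussian. The scalars have variance $\theta_j/2>0$, and $M$ and $U$ have the same distribution. Let $F(t)=P(\|U\|\le t)$. This is positive for $t>0$, as one sees by splitting $U$ into a finite-dimensional part and an independent tail of small mean square.

Cordero-Erausquin, Fradelizi and Maurey (2004) proved that $s\mapsto\Gamma(e^sA)$ is log-concave on $\mathbb R$ when $\Gamma$ is standard Gaussian measure on $\mathbb R^d$ and $A$ is convex and symmetric about the origin. Apply this to the ellipsoids given by finite sections of the Karhunen–Loève expansion of $U$, and pass to the limit. Then $s\mapsto F(e^s)$ is log-concave, so
$$F(h)F(\beta t)\le F(\beta h)F(t)\qquad(0<t\le h,\ 0<\beta<1). \tag{14}$$

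We claim that, for some $\eta>0$ and all $h_1\le1$ and $h_2\le1/2$,
$$E(\|X_{12}\|k_{12})\ge\eta h_1E(k_{12})>0. \tag{15}$$
Since $K(q/h_2)=\int_0^1I(q\le sh_2)\{-K'(s)\}\,ds$, the weight $k_{12}$ is a mixture of weights $k=K_1K_2I(\|U\|\le\lambda|\zeta|)$ with $0<\lambda\le1$. It is enough to prove (15) for these, uniformly in $\lambda$.

Fix $\beta>0$ with $K(4\beta)>0$, and put $t=\lambda\beta h_1/2$. Below, $C$ is a large constant that does not depend on $h_1$, $\lambda$ or $\eta$. Restricting to the event
$$|\alpha|\le\beta h_1,\qquad\|M\|\le\beta h_1,\qquad\beta h_1/2\le|\zeta|\le\beta h_1,\qquad\|U\|\le t$$
gives $E(k)\ge C^{-1}h_1^2F(\beta h_1)F(t)>0$.

Let $0<\eta\le\beta^2/2$. If $k>0$ and $|\zeta|\le\eta h_1$, then $|\alpha|\le h_1$, $\|M\|\le h_1$ and $\|U\|\le\beta t$. By (14),
$$E\{kI(|\zeta|\le\eta h_1)\}\le C\eta h_1^2F(h_1)F(\beta t)\le C^2\eta E(k).$$
Choose $\eta$ so that also $C^2\eta\le1/2$. Since $\|X_{12}\|\ge2|\zeta|$, (15) follows. In particular $E(k_{12})>0$, so (7) holds for sufficiently slowly decreasing bandwidths.

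Finally, assume (7), which implies 1(f) because $E(k_{12})\le1$. Take $\delta=\{n^{-1/2}h_2E(k_{12})\}^{1/2}$. Then $n^{1/2}\delta\to\infty$ and $\delta/h_2=o\{E(k_{12})\}$. By (13) and (15), $\kappa/E(k_{12})\to1$ and $\mu\ge\{\eta-o(1)\}h_1\kappa$, which gives 2(a). Since $\tau\le1$ and $nh_1^2\kappa^2\to\infty$ by (7), 2(b) holds as well. ∎
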